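\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}
\newcommand{\wt}{\widetilde}
\newcommand{\dfn}{\stackrel{\textnormal{def}}{=}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Grp}{\mathbb{G}}
\newcommand{\Cg}{\mathsf{C}}
\newcommand{\hg}{\mathsf{h}}
\newcommand{\Sf}{\wt{S}}
\newcommand{\Ssym}{\wt{S}_{\mathrm{sym}}}
\newcommand{\Sbox}{\wt{S}_{\mathrm{box}}}
\newcommand{\Csym}{C_{\mathrm{sym}}}
\newcommand{\bM}[1]{\boldsymbol{#1}}
\allowdisplaybreaks

\begin{document}
\title{The AWGN BC with MAC Feedback: A Lossless Reduction at Finite Feedback SNR for Generic Rank-One Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $K$-user Additive White Gaussian Noise Broadcast Channel (AWGN-BC) whose receivers share an active feedback link over an AWGN Multiple Access Channel (MAC). Ben-Yishai and Shayevitz reduced the two-user problem to linear coding with noiseless feedback, at a penalty that is positive for every finite feedback SNR. We show that if the receivers' noises are generic multiples of one source, there need be no penalty: above a finite feedback SNR, all receivers attain their single-user capacities simultaneously. We bound this threshold from both sides. For two users whose larger forward SNR is $S$, it lies between $27S/64$ and $S/2$. To give each of $K$ users the capacity $\frac12\log(1+S)$ of the weakest one, the feedback SNR needed per user is $4S/K^2$, up to a bounded factor that tends to one when $K\to\infty$ and $S$ tends to zero or to infinity. Among schemes whose feedback signals add incoherently, that threshold is exactly $S/K$. The lower bounds hold for every noise covariance.
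\end{abstract}

\section{Introduction}
Feedback can enlarge the capacity region of the AWGN-BC \cite{OL}, and the largest known gains arise when the noises are fully correlated. For two users with anti-correlated noises, noiseless feedback brings the sum capacity to within a vanishing gap of the sum of the single-user capacities as the SNR grows \cite{WG,GLSW}. For $K$ users whose noises have distinct variances and a covariance matrix of rank one, the pre-log is $K$ \cite{GLSW}; see also \cite{LQG}. The two-user pre-log falls back to one if the outputs are returned passively over links with a fixed noise level \cite{GLSW}. Achievable regions for noisy or rate-limited feedback were given in \cite{SW,VP,WW}, and cases in which passive noisy feedback is useless were identified in \cite{Ravi}.

Ben-Yishai and Shayevitz \cite{BS} let two receivers code actively over a shared AWGN-MAC. Their modulo-lattice construction converts a linear scheme for noiseless feedback into a scheme for MAC feedback. With forward power $P$ and feedback SNR $\Sf>1$, the conversion costs a fraction $1/\Sf$ of the power and inserts a common noise of variance $P/\Sf$. This paper asks whether such a loss is unavoidable, and how little feedback power can suffice to avoid it.

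We address both questions for $K\ge2$ receivers whose noises are generic multiples of a single source. For $K=2$ this covers every fully correlated pair of noises that are not identical.
\begin{itemize}
\item Above an explicit finite feedback SNR, the capacity region is the product of the single-user capacity intervals. We know of no published result that determines the capacity region of an AWGN-BC with noisy feedback in a case where the feedback enlarges it.
\item A converse, valid for every noise covariance, locates the threshold to within $0.74$~dB for two users. For many users at a common rate, it determines the threshold to within a factor of $3/2+o(1)$, and asymptotically exactly at high and at low forward SNR.
\item This threshold decays as $1/K^2$, although the messages are independent and the receivers have no links to each other. It decays only as $1/K$ if the feedback signals add incoherently, as the dithered signals of \cite{BS} do.
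\end{itemize}

The scheme uses one channel symbol to give every receiver its message, masked by a secret drawn from the common noise. The receivers convey the secret to the transmitter, which broadcasts it. A receiver can beamform only a part of the secret that it knows exactly, and can get a message only through a part that it does not know. Balancing the two gives an array gain of $K^2/4$.

Several ingredients are borrowed. Resolving a common noise for all receivers by a single broadcast goes back to Dueck \cite{Dueck}, and relaying feedback messages through the transmitter is studied in \cite{WW}. Rational independence is used in the spirit of real interference alignment \cite{RIA}. The feedback link carries the lattice code for two-way relaying of \cite{Wilson,NG}. The converse uses a noisy copy of the MAC output, a device of Ozarow \cite{OzMD} that was applied to diamond networks in \cite{KL,SK}. For $K=2$, the optimization that ends our proof involves the same expression as their bound, and for general $K$ we parametrize it as in \cite{Kramer}.

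\section{Preliminaries}
Logarithms are to base $2$, and $[K]\dfn\{1,\ldots,K\}$. A sequence $(x_1,\ldots,x_n)$ is written $x^n$, or in boldface when its length is clear. We put
\begin{align*}
\Cg(x)\dfn\tfrac12\log(1+x),\qquad \hg(v)\dfn\tfrac12\log(2\pi e v).
\end{align*}
Besides standard facts from \cite{EK}, we need two known results.

\begin{lemma}[Kronecker {\cite[Ch.~XXIII]{HW}}]\label{lem:kron}
If the reals $\theta_1,\ldots,\theta_p$ are linearly independent over $\mathbb{Q}$, then the points $(u\theta_1,\ldots,u\theta_p)\bmod 1$, $u\in\mathbb{R}$, are dense in $(\mathbb{R}/\mathbb{Z})^p$.
\end{lemma}

\begin{lemma}\label{lem:cf}
Let $s,\delta>0$ and $0<R<F(s)$, where
\begin{align*}
F(s)\dfn\max\left\{\tfrac12\log\left(\tfrac12+s\right),\ \tfrac12\Cg(2s)\right\}.
\end{align*}
For arbitrarily large $\ell$ there are a group $\Grp=\mathbb{Z}_q^m$ with $|\Grp|\ge2^{\ell R}$, and maps $\bM{c}_1,\bM{c}_2:\Grp\to\mathbb{R}^\ell$ with $\|\bM{c}_i(\cdot)\|^2\le\ell s$, having the following property. If $U_1,U_2$ are independent and uniform on $\Grp$, then $U_1+U_2$ can be decoded from $\bM{c}_1(U_1)+\bM{c}_2(U_2)$ in unit-variance AWGN, with error probability at most $\delta$.
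\end{lemma}
The first rate in $F(s)$ is the lattice computation rate \cite[Theorem~2]{NG}, with channel and equation coefficients $(1,1)$. The second is obtained by decoding both $U_1$ and $U_2$.

\section{Setup}
We take the model of \cite{BS} with $K\ge2$ receivers. At time $n$, Terminal A sends $X_n$ and Terminal $\text{B}_k$ observes
\begin{align*}
Y_{k,n}=X_n+Z_{k,n},\qquad k\in[K].
\end{align*}
The vectors $(Z_{1,n},\ldots,Z_{K,n})$ are i.i.d.\ $\mathcal{N}(0,\Sigma)$, with variances $\sigma_k^2>0$. Terminal $\text{B}_k$ then sends $\wt{X}_{k,n}$, and Terminal A observes
\begin{align*}
\wt{Y}_n=T_n+\wt{Z}_n,\qquad T_n\dfn\sum_{k=1}^K\wt{X}_{k,n}.
\end{align*}
The feedback noise is i.i.d.\ Gaussian, independent of the forward noise, and scaled to have unit variance.

Terminal A holds independent uniform messages $W=(W_1,\ldots,W_K)$ of rates $R_1,\ldots,R_K$. A scheme of length $N$ consists of maps
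\begin{align*}
X_n=\varphi_n(W,\wt{Y}^{n-1}),\qquad \wt{X}_{k,n}=\wt{\varphi}_{k,n}(Y_k^n),
\end{align*}
and of decoders that estimate $W_k$ from $Y_k^N$. As in \cite{BS}, all of these may depend on common randomness. The power constraints are
\begin{align*}
\sum_{n=1}^N\Expt X_n^2\le NP,\qquad \sum_{n=1}^N\Expt\wt{X}_{k,n}^2\le N\Sf,
\end{align*}
so $\Sf>0$ is the feedback SNR of each user. The capacity region $\mathcal{C}$ is the closure of the set of rate tuples attainable with vanishing error probability. The symmetric capacity $\Csym$ is the largest $R$ with $(R,\ldots,R)\in\mathcal{C}$.

Let $S_k\dfn P/\sigma_k^2$ and $C_k\dfn\Cg(S_k)$, and let $S_{\min}$ and $S_{\max}$ be the extreme values of $S_k$. A transmitter with noiseless feedback can simulate the MAC, and no feedback allows $R_k>C_k$. Hence the noiseless-feedback capacity region lies between $\mathcal{C}$ and the box $\mathcal{B}\dfn\prod_k[0,C_k]$. We consider the thresholds
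\begin{align*}
\Sbox&\dfn\inf\{\Sf:\mathcal{C}=\mathcal{B}\},\\
\Ssym&\dfn\inf\{\Sf:\Csym=\Cg(S_{\min})\},
\end{align*}
with $\inf\emptyset=\infty$. Above them, MAC feedback loses nothing relative to noiseless feedback, in the whole region and in the symmetric rate respectively.

A scheme is \textit{incoherent} if $\sum_n\Expt T_n^2\le NK\Sf$. This holds whenever the feedback signals are pairwise orthogonal. Examples are time division and the schemes of \cite{BS}, whose dithers make the feedback signals independent and of zero mean.

The noise is \textit{generic rank-one} if $Z_{k,n}=\sigma_kZ_n$, where $Z_n\sim\mathcal{N}(0,1)$ and the $\sigma_k$ may have either sign, and if the numbers
\begin{align*}
a_2-a_1,\ \ldots,\ a_K-a_1,\qquad a_k\dfn1/\sigma_k,
\end{align*}
are linearly independent over $\mathbb{Q}$. Almost every $(\sigma_1,\ldots,\sigma_K)$ satisfies this condition. For $K=2$ it reads $\sigma_1\ne\sigma_2$. That is, the correlation coefficient is $-1$, or it is $+1$ and the variances differ.

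\section{Coding Schemes}
Throughout this section the noise is generic rank-one.

\subsection{Dealing Shares in One Channel Use}
\begin{lemma}\label{lem:deal}
Let $\Grp=\mathbb{Z}_q^m$ and $\delta>0$, and let Terminal A hold offsets $\bM{d}=(d_1,\ldots,d_K)\in\Grp^K$. After one channel use with $|X|\le\sqrt{P}$, each Terminal $\text{B}_k$ can compute a share $Q_k\in\Grp$ such that
\begin{align*}
\Pr\left(Q_k=U+d_k\text{ for all }k\right)\ge1-\delta.
\end{align*}
Here the secret $U$ is uniform on $\Grp$ and independent of $\bM{d}$.
\end{lemma}
\begin{proof}
The field $\mathbb{Q}(a_1,\ldots,a_K)$ is countable, so there are reals $\lambda_1,\ldots,\lambda_m$ that are linearly independent over it. The $m(K-1)$ numbers $\lambda_i(a_k-a_1)$, $k\ge2$, are then linearly independent over $\mathbb{Q}$. Put $\eta=\delta/(2mq)$. By Lemma~\ref{lem:kron}, for each $\bM{d}$ there is a real $u(\bM{d})$ such that, for all $i$ and $k$, the number $u(\bM{d})\lambda_i(a_k-a_1)$ is within $\eta$ of $(d_{k,i}-d_{1,i})/q$ modulo $1$. There are finitely many $\bM{d}$, so some $\gamma>0$ satisfies $|u(\bM{d})|\le\gamma\sqrt{P}$ for all of them.

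Terminal A sends $X=u(\bM{d})/\gamma$. With common i.i.d.\ dithers $\Theta_i$, uniform on $[0,1)$, Terminal $\text{B}_k$ computes
\begin{align*}
\psi_{k,i}=(\gamma\lambda_ia_kY_k+\Theta_i)\bmod1,\qquad Q_{k,i}=\lfloor q\psi_{k,i}\rfloor.
\end{align*}
Since $a_kY_k=a_kX+Z$, the noise cancels in the differences:
\begin{align*}
\psi_{k,i}-\psi_{1,i}=u(\bM{d})\lambda_i(a_k-a_1)\pmod1.
\end{align*}
Given $\bM{d}$ and $Z$, the $\psi_{1,i}$ are i.i.d.\ uniform, so $U\dfn Q_1-d_1$ has the stated law. If every $\psi_{1,i}$ is farther than $\eta$ from $\frac1q\mathbb{Z}$, then $Q_k-Q_1=d_k-d_1$ for all $k$. This fails with probability at most $2mq\eta=\delta$.
\end{proof}

\subsection{A Coherent Feedback Scheme}\label{sec:coh}
Let $K_1=\lfloor K/2\rfloor$, $K_2=\lceil K/2\rceil$ and
\begin{align}\label{eq:s}
s\dfn K_1K_2\Sf=\lfloor K^2/4\rfloor\Sf.
\end{align}
Given rates $R_k<F(s)$, take a code $(\Grp,\bM{c}_1,\bM{c}_2)$ of length $\ell$ from Lemma~\ref{lem:cf} whose rate exceeds all of them. Fix sets $\mathcal{W}_k\subseteq\Grp$ of size $\lceil2^{\ell R_k}\rceil$. The scheme consists of one initial channel use and $L+1$ blocks of length $\ell$, where $L$ is a multiple of $K$. The message $W_k$ consists of $L$ parts $W_{k,b}\in\mathcal{W}_k$.

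\begin{itemize}
\item For each $b\in[L]$, group $1$ consists of the $K_1$ cyclically consecutive receivers starting at index $b$ modulo $K$. Group $2$ consists of the other $K_2$.

\item In the initial channel use, Terminal A applies Lemma~\ref{lem:deal} to $\Grp^{2L}$. The $b$th pair of offsets of Terminal $\text{B}_k$ is $(0,W_{k,b})$ if it is in group $1$, and $(W_{k,b},0)$ if it is in group $2$. Its $b$th pair of shares is therefore
\begin{align*}
(U_{1,b},\ U_{2,b}+W_{k,b})&\quad\text{in group }1,\\
(U_{1,b}+W_{k,b},\ U_{2,b})&\quad\text{in group }2.
\end{align*}
All members of group $i$ know $U_{i,b}$. By adding its two shares, every Terminal $\text{B}_k$ also knows
\begin{align*}
H_{k,b}\dfn U_{1,b}+U_{2,b}+W_{k,b}.
\end{align*}

\item In block $b$, each member of group $i$ sends $\bM{c}_i(U_{i,b})/K_i$. Terminal A receives $\bM{c}_1(U_{1,b})+\bM{c}_2(U_{2,b})$ in noise, and decodes $U_{1,b}+U_{2,b}$.

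\item In block $b+1$, Terminal A sends $\bM{x}(U_{1,b}+U_{2,b})$. The codebook $\{\bM{x}(g)\}_{g\in\Grp}$ has i.i.d.\ $\mathcal{N}(0,P)$ entries and is part of the common randomness.

\item Terminal $\text{B}_k$ declares the $w\in\mathcal{W}_k$ for which $\bM{x}(H_{k,b}-w)$ is nearest to its output in block $b+1$.
\end{itemize}
One transmitted codeword thus carries a different message to each receiver.

\subsection{Two Variants}\label{sec:var}
\textit{Time division.} Deal one secret $U_b$ per block, with offsets $W_{k,b}$, so that Terminal $\text{B}_k$ holds $H_{k,b}=U_b+W_{k,b}$. In block $b$ only Terminal $\text{B}_j$, $j\equiv b\pmod K$, is active. It sends $H_{j,b}$ using a point-to-point code of power $K\Sf$, whose message set we identify with $\Grp=\mathbb{Z}_q$. Terminal A subtracts $W_{j,b}$ and sends $\bM{x}(U_b)$. Decoding is unchanged.

\textit{Quantization.} Deal the shares as in Section~\ref{sec:coh}, with $\Grp=\mathbb{Z}_q$ and $q\ge\max_k|\mathcal{W}_k|$. Let $\bM{c}_1,\bM{c}_2$ be independent random codebooks with $\mathcal{N}(0,s)$ entries. Terminal A applies a fixed $M$-level scalar quantizer $f$ to its outputs in block $b$, and sends the indices as a common message in block $b+1$. A member $\text{B}_k$ of group $1$ knows $\bM{c}_1(U_{1,b})$. It uses this and the indices to choose among the codewords $\bM{c}_2(U_{2,b}+W_{k,b}-w)$, $w\in\mathcal{W}_k$. Group $2$ acts symmetrically.

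\section{Main Results}
\begin{theorem}\label{thm:ach}
Suppose that the noise is generic rank-one, and let $s$ be given by \eqref{eq:s}.
\begin{enumerate}
\item[(a)] $\mathcal{C}$ contains every tuple with $R_k\le\min\{C_k,F(s)\}$ for all $k$.
\item[(b)] Incoherent schemes approach every tuple with $R_k\le\min\{C_k,\Cg(K\Sf)\}$ for all $k$.
\item[(c)] For every $R<\Cg(s)$ there is an $S_0$, depending only on $R$ and $s$, such that $\Csym\ge R$ whenever $S_{\min}\ge S_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat strict inequalities. For (a) we use the scheme of Section~\ref{sec:coh}, and begin with the power constraints. Each receiver is in group $i$ for a fraction $K_i/K$ of the blocks, so its average power is at most
\begin{align*}
\frac{K_1}{K}\cdot\frac{s}{K_1^2}+\frac{K_2}{K}\cdot\frac{s}{K_2^2}=\frac{s}{K_1K_2}=\Sf.
\end{align*}
The feedback signals depend only on the shares. The index decoded by Terminal A, correct or not, is therefore independent of the forward codebook, and the forward power is at most $P$.

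Consider an ideal system in which the shares are exact and Terminal A is told each $U_{1,b}+U_{2,b}$. By Lemmas~\ref{lem:cf} and~\ref{lem:deal}, the true system differs from it with probability at most $(L+1)\delta$. In the ideal system, condition on the secrets and the messages. The elements $H_{k,b}-w$, $w\in\mathcal{W}_k$, are distinct, so they index an i.i.d.\ Gaussian codebook, and the transmitted codeword is the one with $w=W_{k,b}$. Since $R_k<C_k$, the random coding theorem shows that each of the $KL$ decoding error probabilities vanishes as $\ell\to\infty$. We let $\ell\to\infty$ and $\delta\to0$ to attain the rates $\frac{L}{L+1}R_k$, and then let $L\to\infty$.

The same argument applied to the time-division variant gives (b). One receiver is active at a time, so the scheme is incoherent. Each is active in a fraction $1/K$ of the blocks, so its average power is at most $\Sf$.

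For (c) we use the quantization variant. All receivers recover the indices if $\log M<\Cg(S_{\min})$. Each then faces an i.i.d.\ codebook on a memoryless channel, and decodes reliably if
\begin{align*}
R<I\big(G_2;\,G_1,f(G_1+G_2+\wt{Z})\big),
\end{align*}
where $G_1,G_2$ are independent $\mathcal{N}(0,s)$ variables. Along nested finite partitions that generate the Borel sets, this mutual information increases to $\Cg(s)$. Hence $M$ can be chosen as a function of $R$ and $s$ only.
\end{proof}

The converse is expressed through the constant
\begin{align*}
\kappa_K\dfn\left(\frac{K^2}{2K-1}\right)^{\frac{2K-1}{K-1}}=\frac{K^2}{4}\left(1+O\left(\frac{\log K}{K}\right)\right).
\end{align*}
In particular, $\kappa_2=64/27$.

\begin{theorem}\label{thm:conv}
For every noise covariance, every tuple in $\mathcal{C}$ satisfies
\begin{align}\label{eq:sum}
\sum_{k}R_k\le(K-1)\Cg(\kappa_K\Sf)+\Cg\Big(\sum_kS_k\Big)+\tfrac12\log e.
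\end{align}
If moreover $R_j=C_j$ for some $j$, then
\begin{align}
\sum_{k\ne j}R_k&\le(K-1)\Cg(\kappa_K\Sf),\label{eq:face}\\
R_k&\le\Cg(K^2\Sf)\quad\text{for all }k\ne j.\label{eq:pair}
\end{align}
For tuples approached by incoherent schemes, both $\kappa_K$ and $K^2$ may be replaced by $K$.
\end{theorem}
\begin{proof}
Fix a scheme of length $N$. All information quantities are implicitly conditioned on the common randomness. For $\epsilon>0$ and $t\ge1$, introduce an auxiliary observer of both links, who sees $D_n=(J_n,V_n)$ with
\begin{align*}
J_n=X_n+Z'_n,\qquad V_n=\wt{Y}_n+Z''_n.
\end{align*}
The noises $Z'_n\sim\mathcal{N}(0,\epsilon)$ and $Z''_n\sim\mathcal{N}(0,t-1)$ are independent of each other and of everything else. Define
\begin{align*}
\alpha&\dfn\tfrac1N\textstyle\sum_nh(\wt{Y}_n|W,\wt{Y}^{n-1})-\hg(1),\\
\alpha_t&\dfn\tfrac1N\textstyle\sum_nh(V_n|W,\wt{Y}^{n-1})-\hg(t),\\
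\beta_k&\dfn\tfrac1N\textstyle\sum_nh(V_n|\wt{X}_{k,n})-\hg(t).
\end{align*}
These are nonnegative and finite. The quantity $\beta_k$ measures the part of the feedback that Terminal $\text{B}_k$ cannot predict from its own transmission.

\textit{Step 1: what a receiver knows beyond the observer.} We show that for every $k$,
\begin{align}\label{eq:step1}
\tfrac1NI(W;\bM{Y}_k|\bM{D})\le\Cg(\epsilon/\sigma_k^2)+\beta_k+\alpha-\alpha_t.
\end{align}
Expand $h(\bM{Y}_k,\bM{D})$ in time, in the order $J_n,Y_{k,n},V_n$. The difference $Y_{k,n}-J_n$ has variance $\sigma_k^2+\epsilon$, and $\wt{X}_{k,n}$ is a function of $Y_k^n$. Hence
\begin{align*}
h(\bM{Y}_k,\bM{D})\le\sum_n\big[&h(J_n|D^{n-1})+\hg(\sigma_k^2+\epsilon)\\
&+h(V_n|\wt{X}_{k,n})\big].
\end{align*}
The pair $(J^n,V^{n-1})$ is a function of $(W,\wt{Y}^{n-1})$ and of auxiliary noises that are independent of $(W,\wt{Y}^{n-1},V_n)$. Hence
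\begin{align*}
h(\bM{D})\ge\sum_n\big[h(J_n|D^{n-1})+h(V_n|W,\wt{Y}^{n-1})\big].
\end{align*}
Subtracting gives
\begin{align}\label{eq:up}
\tfrac1Nh(\bM{Y}_k|\bM{D})\le\hg(\sigma_k^2+\epsilon)+\beta_k-\alpha_t.
\end{align}
Next, $(W,\wt{\bM{Y}})$ determines $\bM{X}$, and determines $\bM{D}$ up to the auxiliary noises. Therefore
\begin{align}
h(\bM{Y}_k|W,\bM{D})&\ge h(\bM{Z}_k|W,\wt{\bM{Y}})\nonumber\\
&=N\hg(\sigma_k^2)-I(\bM{Z}_k;\wt{\bM{Y}}|W)\nonumber\\
&\ge N\hg(\sigma_k^2)-N\alpha,\label{eq:low}
\end{align}
where the last line uses $h(\wt{Y}_n|W,\bM{Z}_k,\wt{Y}^{n-1})\ge h(\wt{Z}_n)$. Together, \eqref{eq:up} and \eqref{eq:low} give \eqref{eq:step1}.

\textit{Step 2: what the observer and one receiver know.} Fix $j$, and let $E$ be either a constant or $W_j$. Expand in the same order as before. In each term, drop conditions from the positive entropy and bound the negative one by the entropy of the fresh noise. This yields
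\begin{align}
I(W;\bM{Y}_j,\bM{D}|E)\le{}&\sum_nI(X_n;J_n,Y_{j,n}|E,Y_j^{n-1})\nonumber\\
&+N\beta_j.\label{eq:step2}
\end{align}
If $E$ is constant, the power constraint bounds the sum in \eqref{eq:step2} by
\begin{align}\label{eq:const}
N\Cg(P/\epsilon+P/\sigma_j^2)\le N\Cg(P/\epsilon)+N\Cg(\epsilon/\sigma_j^2).
\end{align}
If $E=W_j$, take $\epsilon=\sigma_j^2/\nu$ for a positive integer $\nu$. Then $J_n$ can be realized as the average of $\nu$ further copies of $Y_{j,n}$, conditionally independent given $X_n$. The sum in \eqref{eq:step2} is thus at most $\nu+1$ times
\begin{align}
\sum_nI(X_n;Y_{j,n}|W_j,Y_j^{n-1})&=h(\bM{Y}_j|W_j)-N\hg(\sigma_j^2)\nonumber\\
&\le NC_j-I(W_j;\bM{Y}_j).\label{eq:slack}
\end{align}

\textit{Step 3: the rates.} Let the error probability vanish as $N\to\infty$. Fano's inequality gives $H(W_k|\bM{Y}_k)=o(N)$, and so
\begin{align*}
H(W_k|\bM{D})\le I(W;\bM{Y}_k|\bM{D})+o(N).
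\end{align*}
For any $\mathcal{T}\subseteq[K]\setminus\{j\}$, independence of the messages gives
\begin{align*}
N\sum_kR_k&\le I(W;\bM{Y}_j,\bM{D})+\sum_{k\ne j}H(W_k|\bM{D})+o(N),\\
N\sum_{k\in\mathcal{T}}R_k&\le I(W;\bM{Y}_j,\bM{D}|W_j)+\sum_{k\in\mathcal{T}}H(W_k|\bM{D}).
\end{align*}
Write $\Gamma_{\mathcal{T}}\dfn\beta_j+\sum_{k\in\mathcal{T}}(\beta_k+\alpha-\alpha_t)$, and let $\Gamma$ be its value for $\mathcal{T}=[K]\setminus\{j\}$. Insert \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:const} into the first bound, with $\epsilon=P/\sum_kS_k$. For this choice $\sum_k\Cg(\epsilon/\sigma_k^2)\le\frac12\log e$, and we get
\begin{align}\label{eq:A}
\sum_kR_k\le\Gamma+\Cg\Big(\sum_kS_k\Big)+\tfrac12\log e+o(1).
\end{align}
Inserting \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:slack} into the second bound gives
\begin{align}
\sum_{k\in\mathcal{T}}R_k\le{}&\Gamma_{\mathcal{T}}+(\nu+1)(C_j-R_j)\nonumber\\
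&+\sum_{k\in\mathcal{T}}\Cg\Big(\frac{\sigma_j^2}{\nu\sigma_k^2}\Big)+o(1).\label{eq:B}
\end{align}
The $o(1)$ terms do not depend on $t$, so $t$ may be optimized separately for each scheme.

\textit{Step 4: second moments.} Write $\|T\|^2\dfn\frac1N\sum_n\Expt T_n^2$, and likewise for other sequences. Define $\xi$, $\phi$ and $\zeta$ by
\begin{align*}
\xi\dfn\|T\|^2=K\phi\Sf,\qquad \zeta\dfn\phi(K-\phi)\Sf.
\end{align*}
The triangle inequality gives $\phi\le K$, and incoherent schemes have $\phi\le1$. Since $T=\sum_k\wt{X}_k$,
\begin{align*}
\frac1K\sum_k\|T-\phi\wt{X}_k\|^2\le\xi-\frac{2\phi\xi}{K}+\phi^2\Sf=\zeta.
\end{align*}
Now $h(V_n|\wt{X}_{k,n})\le h(V_n-\phi\wt{X}_{k,n})$, so the Gaussian entropy bound and Jensen's inequality give $\sum_k\beta_k\le K\Cg(\zeta/t)$. In the same way, $\beta_k\le\Cg(\xi/t)$ and $\alpha\le\Cg(\xi)$.

The conditional entropy power inequality and the convexity of $x\mapsto\log(2^x+t-1)$ give $t2^{2\alpha_t}\ge2^{2\alpha}+t-1$. The map $x\mapsto x/(x+t-1)$ is nondecreasing, so
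\begin{align*}
2^{2(\alpha-\alpha_t)}\le\frac{t2^{2\alpha}}{2^{2\alpha}+t-1}\le\frac{t(1+\xi)}{t+\xi}.
\end{align*}
Consequently $\Gamma\le\frac{K-1}{2}\log\Psi(t)$, where
\begin{align*}
\Psi(t)\dfn\frac{t(1+\xi)}{t+\xi}\left(1+\frac{\zeta}{t}\right)^{\frac{K}{K-1}}.
\end{align*}

\textit{Step 5: the choice of $t$.} Let $g(\phi)\dfn\frac{K-\phi}{K-1}\phi^{1/(K-1)}$. The inequality of arithmetic and geometric means gives $g(\phi)\le1$. By differentiation, $K\phi g(\phi)$ attains its maximum over $[0,K]$ at $\phi=K^2/(2K-1)$, and the maximum equals $\kappa_K$. Taking $\phi=1$ shows that $\kappa_K\ge K$. We claim that
\begin{align}\label{eq:Psi}
\inf_{t\ge1}\Psi(t)\le1+\kappa_K\Sf.
\end{align}
\begin{itemize}
\item If $\phi\le1$, let $t\to\infty$. Then $\Psi(t)\to1+\xi\le1+K\Sf$.
\item If $0<\phi-1\le\zeta$, take $t=\zeta/(\phi-1)\ge1$. Then $1+\zeta/t=\phi$ and $\frac{t}{t+\xi}=\frac{K-\phi}{\phi(K-1)}$, so
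\begin{align*}
\Psi(t)=(1+K\phi\Sf)\,g(\phi)\le1+K\phi g(\phi)\Sf.
\end{align*}
\item If $\zeta<\phi-1$, take $t=1$. By the mean value theorem,
\begin{align*}
\Psi(1)=(1+\zeta)^{\frac{K}{K-1}}&\le1+\tfrac{K}{K-1}\,\zeta\,\phi^{\frac{1}{K-1}}\\
&=1+K\phi g(\phi)\Sf.
\end{align*}
\end{itemize}
This proves \eqref{eq:Psi}, so $\inf_t\Gamma\le(K-1)\Cg(\kappa_K\Sf)$. For a single user $k\ne j$, letting $t\to\infty$ gives $\inf_t\Gamma_{\{k\}}\le\Cg(\xi)\le\Cg(K^2\Sf)$. For incoherent schemes, both bounds hold with $K\Sf$ as the argument of $\Cg$.

Substitute these bounds in \eqref{eq:A} and \eqref{eq:B}, and let $N\to\infty$ with $\nu$ fixed. The resulting linear inequalities extend to the closure of the attainable set. The first is \eqref{eq:sum}. In the second, set $R_j=C_j$ and let $\nu\to\infty$ to obtain \eqref{eq:face} and \eqref{eq:pair}.
\end{proof}

\begin{corollary}\label{cor:thr}
Suppose that the noise is generic rank-one, and let
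\begin{align*}
\tau_K(S)\dfn S\cdot\min\left\{\frac1K,\ \frac{1+\frac12\min\{S,1/S\}}{\lfloor K^2/4\rfloor}\right\}.
\end{align*}
Then $\mathcal{C}=\mathcal{B}$ whenever $\Sf\ge\tau_K(S_{\max})$, and
\begin{align*}
S_{\min}/\kappa_K&\le\Ssym\le\tau_K(S_{\min}),\\
\max\{S_{\min}/\kappa_K,\ S_{\max}/K^2\}&\le\Sbox\le\tau_K(S_{\max}).
\end{align*}
In particular, $\Ssym\sim4S_{\min}/K^2$ when $K\to\infty$ and $S_{\min}$ tends to $0$ or to $\infty$. For $K=2$,
\begin{align*}
\tfrac{27}{64}S_{\max}\le\Sbox\le\tfrac12S_{\max}.
\end{align*}
If only incoherent schemes are allowed, the two thresholds are exactly $S_{\min}/K$ and $S_{\max}/K$.
\end{corollary}
\begin{proof}
We have $F(s)\ge\Cg(S)$ as soon as $s\ge S+\frac12$ or $s\ge S+\frac12S^2$. The upper bounds therefore follow from Theorem~\ref{thm:ach}(a),(b). For the lower bound on $\Ssym$, which also bounds $\Sbox$, apply \eqref{eq:face} to the tuple with all rates equal to $\Cg(S_{\min})$, taking $j$ to be a weakest user. For the remaining bounds on $\Sbox$, apply \eqref{eq:pair}, or \eqref{eq:face} when $K=2$, to $(C_1,\ldots,C_K)$, with $k$ a strongest user and $j\ne k$. The incoherent case follows in the same way from Theorem~\ref{thm:ach}(b) and the last sentence of Theorem~\ref{thm:conv}.
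\end{proof}

The two theorems also describe the many-user capacity below the threshold.

\begin{corollary}\label{cor:many}
Fix $s>0$. Consider a sequence of channels with generic rank-one noise, in which $K\to\infty$, $\Sf=s/\lfloor K^2/4\rfloor$ and $\log(1+S_{\max})=o(K)$. Then
\begin{align*}
-\tfrac12\log\tfrac54\le\Csym-\Cg(\min\{S_{\min},s\})\le o(1).
\end{align*}
If in addition $S_{\min}\to\infty$, then $\Csym\to\Cg(s)$. In either case, the best symmetric rate of incoherent schemes tends to zero.
\end{corollary}
\begin{proof}
Divide \eqref{eq:sum} by $K$, and note that $\kappa_K\Sf\to s$ and $K\Sf\to0$. This gives all the upper bounds. The function $\Cg(s)-\frac12\Cg(2s)$ increases, the function $\Cg(s)-\frac12\log(\frac12+s)$ decreases, and both equal $\frac12\log\frac54$ at $s=\frac32$. Hence $F(s)\ge\Cg(s)-\frac12\log\frac54$, and the lower bounds follow from Theorem~\ref{thm:ach}(a),(c).
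\end{proof}

In this regime the total feedback power $K\Sf$ of all the receivers tends to zero. Nevertheless, Theorem~\ref{thm:ach}(a) gives a sum rate that grows linearly in $K$, provided $S_{\min}$ stays bounded away from zero.

\begin{note}
The coherent gain is not confined to singular covariance matrices. If $\Sigma$ is generic rank-one, every tuple in Theorem~\ref{thm:ach}(a) is a limit of tuples achievable under $\Sigma+\mu I$ as $\mu\to0$.
\end{note}
Indeed, fix one of the schemes above, of length $N$ and with error bound $\delta'$. As $\mu\to0$, the added noise changes the shares with vanishing probability, and the rest of the analysis involves only the marginal noise laws. So the error probability is at most $2\delta'$ for small $\mu$. Repeat this scheme, making its messages uniform by common random shifts, and give each user an outer code. By Fano's inequality, the rates $(1-2\delta')R_k-1/N$ are achievable. We make no claim about how small $\mu$ must be, as Lemma~\ref{lem:deal} relies on very high precision.

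\section{Example - Thresholds at a Forward SNR of 10 dB}
Take $K=2$, $P=10$ and unit noise variances, as in the example of \cite{BS}, but with correlation coefficient $-1$ instead of $0$. By Corollary~\ref{cor:thr}, the capacity region for $\Sf\ge5$ is the full square, with sum rate $\log11\approx3.46$ bits. No scheme attains the square for $\Sf\le4.21$.

For comparison, consider the reduction of \cite[Theorem~1]{BS}. Its equivalent channel has power $P(1-1/\Sf)$, and both of its outputs are degraded versions of the input plus the inserted noise of variance $P/\Sf$. Whatever linear scheme is used, its sum rate is therefore at most
\begin{align*}
\Cg\left(\frac{P(1-1/\Sf)}{P/\Sf}\right)=\tfrac12\log\Sf.
\end{align*}
This is about $1.16$ bits at $\Sf=5$. It is still below $\log 11$ at $\Sf=100$, the value used in \cite{BS}.

\begin{table}[h]
\centering
\caption{The threshold $\Ssym$ in dB for generic rank-one noise and $S_{\min}=10$. The bounds are rounded outward.}
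\label{tab:thr}
\begin{tabular}{r|rrr}
$K$ & lower bound & upper bound & incoherent\\\hline
$2$ & $6.2$ & $7.0$ & $7.0$\\
$10$ & $-5.3$ & $-3.7$ & $0.0$\\
$100$ & $-24.2$ & $-23.7$ & $-10.0$\\
$1000$ & $-44.1$ & $-43.7$ & $-20.0$
\end{tabular}
\end{table}

Table~\ref{tab:thr} evaluates Corollary~\ref{cor:thr} for larger $K$. With $100$ receivers the threshold is determined to within half a dB, and it lies more than $13$~dB below that of the best incoherent scheme. The gap that remains as $K\to\infty$ is the familiar one between the computation rate $F(s)$ and the cut-set bound $\Cg(s)$ of two-way relaying \cite{Wilson,NG}. We have not determined the exact threshold for finite $K$, nor the threshold for rank-one noise that is not generic.

\end{document}
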